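# The Price of Not Knowing the Target Policy Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The best logging policy for off-policy evaluation (OPE) depends on the target policies and the reward function, and a firm usually knows neither when it starts to log. We determine what this ignorance costs when targets arrive one at a time, the log may be extended, and the firm pays for the impressions it uses. A closed-form rule evaluates every target to its required precision at no more than twice the total cost of the best unbiased adaptive design that knew all targets in advance. This holds for any number of targets, contexts and actions, and no rule guarantees a smaller factor. We then remove knowledge of the rewards, the overlap requirement and the restriction on estimators. We give a design whose confidence intervals are valid for every reward function. When the rewards lie in a finite class $\mathcal F$, its cost at high confidence is at most $2+o(1)$ times that of any valid design tailored to the true rewards and targets, plus a lower-order term. Up to logarithms, that term scales as $\sqrt{\log|\mathcal F|}/\varepsilon$ at tolerance $\varepsilon$, and we show that it is unavoidable. All upper bounds hold in finite samples.

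## 1 Introduction

Off-policy evaluation lets one log answer questions about many policies. How well it answers them depends on which actions were logged. Douglas, Persson and Provost (2026) organize the design of logging policies by what the designer knows about the target policy and about the rewards. With both known, a Neyman allocation is optimal for inverse propensity weighting (IPW). With neither known, uniform logging is minimax under overlap. The costs of these two designs can differ by a factor as large as the catalog.

Consider a streaming platform whose teams propose a new recommender every week. Each candidate needs an evaluation before the next one exists. The platform can divert some impressions from production to collect what its log lacks, and whatever it collects remains available for later candidates. At the end of the year, it could compute the cheapest log that would have served all of them. How much more did it have to spend because it could not see ahead?

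The natural approach is to buy the cheapest addition that suffices for the current candidate. For $m$ candidates, this can overspend by a factor of $\sqrt m/4$. We show that the best possible factor is exactly two. We also show that learning the rewards along the way adds only a lower-order term.

**Summary of contributions.** Section 2 sets up the problem. It departs from the fixed-log model in two ways: the log may be extended, and impressions left to production are not charged.

Section 3 introduces the *square-root rule*. The rule builds the second-moment pseudo-target of Douglas et al. incrementally, without a prior over targets.

In Section 4, the rewards are known. We prove that the rule is within a factor of two of every clairvoyant unbiased procedure, and that top-$k$ targets force this factor on every online procedure (Theorem 1).

In Section 5, the rewards are unknown, and the benchmark may use any estimator and leave actions uncovered. We obtain the same constant at high confidence (Theorem 2). For a fixed list of targets the constant becomes one, even when every arrival is charged. This removes the two limitations that Douglas et al. identify in their analysis, namely the restriction to IPW and the overlap assumption.

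Section 6 treats free historical data, requirements on whole policy classes, and the role of the cost model.

## 2 Setting

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions, and let $\mathcal Z=\mathcal X\times\mathcal A$. Contexts arrive independently from a known distribution $p>0$. Serving a pair $z=(x,a)$ for evaluation costs $c(z)>0$ and reveals a Bernoulli reward with mean $\mu(z)$. Other arrivals go to production, cost nothing and are ignored. For $f\in[0,1]^{\mathcal Z}$, write $\sigma_f=\sqrt{f(1-f)}$.

Target $j$ has weights $w_j\in\mathbb R^{\mathcal Z}$ with $\|w_j\|_1\le2$, value $V_j(\mu)=\sum w_j\mu$, and tolerance $\varepsilon_j\in(0,1]$. A policy $\pi$ has weights $p(x)\pi(a\mid x)$, and a comparison of two policies has the difference of their weights. We write
$$g_j=w_j/\varepsilon_j .$$
The sequence of targets is arbitrary, but does not depend on the data collected. Unindexed sums run over $\mathcal Z$, operations on vectors are coordinatewise, and $0/0=0$. The letter $C$ denotes a universal constant that may change between occurrences.

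### 2.1 Allocations and Estimation

An *allocation* is a vector $n\ge0$, with $\operatorname{cost}(n)=\sum cn$. A log has allocation $n$ if its counts are independent Poisson variables with means $n(z)$.

An ordinary logging policy can raise an allocation by any $\Delta\ge0$. Let
$$T(\Delta)=\max_x\frac{1}{p(x)}\sum_a\Delta(x,a).$$
For a Poisson number of arrivals with mean $T(\Delta)$, serve $a$ with probability $\Delta(x,a)/(p(x)T(\Delta))$, and otherwise defer to production.

Given a reward model $f$ and a log $(Z_i,R_i)_i$ with allocation $n$, the doubly robust estimator is
$$\hat V=\sum wf+\sum_i\frac{w(Z_i)}{n(Z_i)}\big(R_i-f(Z_i)\big).\tag{1}$$
If $n>0$ wherever $w\ne0$, it is unbiased for every $\mu$, and
$$\operatorname{Var}(\hat V)=\sum\frac{w^2\big(\sigma_\mu^2+(f-\mu)^2\big)}{n}.\tag{2}$$
Taking $f=0$ gives IPW.

### 2.2 Objective: Compete with a Clairvoyant Designer

A *procedure* chooses pairs sequentially, with any dependence on past rewards and any randomization. It stops almost surely under every reward function and reports estimates $\hat V_1,\dots,\hat V_m$. It need not use Poisson counts or (1).

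A *clairvoyant* procedure sees all targets at the start. An *online* procedure must report $\hat V_j$ before it sees target $j+1$, and does not know $m$. We compare their expected costs under the same accuracy requirements.

## 3 The Tradeoff Between Present and Future Targets

### 3.1 Cheapest Top-Ups Can Be Expensive

Take one context, unit costs, $\mu\equiv1/2$ and a common tolerance $\varepsilon$. Measure allocations in units of $1/(4\varepsilon^2)$. A policy $\pi$ then has variance at most $\varepsilon^2$ when $\sum\pi^2/n\le1$, and the cheapest such allocation is $n=\pi$.

Let $\pi_j$ place mass $1-\alpha$ on an established item and mass $\alpha=m^{-1/2}$ on a new item $j$. After the first target, the cheapest top-up buys $\alpha$ units of the new item and nothing else. The total is $1-\alpha+m\alpha\ge\sqrt m$. A clairvoyant designer can buy $2$ units of the established item and $2/m$ units of each new item, for a total of $4$.

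More data on the established item would help every target, but is never the cheapest way to help any one of them.

### 3.2 The Square-Root Rule

**Definition 1.** Given an allocation $n$ and a *demand* $\phi\ge0$, the *square-root step* replaces $n$ by
$$n'=\sqrt{n^2+\lambda\phi/c},$$
where $\lambda\ge0$ is the smallest number for which $\sum\phi/n'\le1$. A *lift* to $b$ replaces $n$ by $\max(n,b)$.

As $\lambda$ increases, spending on a pair grows at rate $\phi/(2n')$. Each pair therefore receives money in proportion to its share of the remaining variance.

**Proposition 1.** *Start from $n=0$ and apply any finite sequence of square-root steps and lifts.*

1. *If $n^*$ satisfies $\sum\phi/n^*\le1$ for every demand and $n^*\ge b$ for every lift, then $\operatorname{cost}(n)\le2\operatorname{cost}(n^*)$.*
2. *Every step satisfies $n'-n\le\sqrt{\phi/c}\,\sum\sqrt{c\phi}$, and so costs at most $(\sum\sqrt{c\phi})^2$.*

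*Proof.* See Online Appendix A.1.

The bound in part 2 is the Neyman allocation for the current demand alone. A top-up never requests more of any pair than the best stand-alone experiment would.

## 4 Logging Policy Design with Known $\mu$

Fix $\mu\in(0,1)^{\mathcal Z}$. Call a procedure *accurate at $\mu$* if:

- each $\hat V_j$ is unbiased under every reward function in $(0,1)^{\mathcal Z}$;
- each $\hat V_j$ has mean squared error at most $\varepsilon_j^2$ under $\mu$;
- its sample size $N$ satisfies $\mathbb E_\mu e^{tN}<\infty$ for some $t>0$.

The first condition stops the procedure from simply announcing $V_j(\mu)$. The last is a regularity condition, met by bounded and by Poisson sample sizes. Define
$$\operatorname{OPT}(\mu)=\min\Big\{\operatorname{cost}(n):\ \sum g_j^2\sigma_\mu^2/n\le1\ \text{ for all }j\Big\}.\tag{3}$$

**Theorem 1.**

1. *Every clairvoyant procedure that is accurate at $\mu$ has expected cost at least $\operatorname{OPT}(\mu)$ under $\mu$.*
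2. *When target $j$ arrives, take a square-root step with demand $g_j^2\sigma_\mu^2$ and report (1) with $f=\mu$. This online procedure is accurate at $\mu$ and has expected cost at most $2\operatorname{OPT}(\mu)$.*
3. *Take one context, $K$ actions, unit costs, $\mu\equiv1/2$ and a common tolerance. Every online procedure that is accurate at $\mu$ on all sequences has expected cost at least $\rho_K\operatorname{OPT}(\mu)$ on some sequence of top-$k$ policies, where*
$$\rho_K=\frac{\sum_{k\le K}1/k}{\sum_{k\le K}1/(2k-1)}\longrightarrow2 .$$

*Proof.* See Online Appendix A.2.

After $j$ targets, the allocation is
$$n_j=\frac{\sigma_\mu}{\sqrt c}\Big(\sum_{i\le j}\lambda_ig_i^2\Big)^{1/2}.$$
This has the form of the pseudo-target design in Proposition 6 of Douglas et al., with the multipliers $\lambda_i$ in place of a known prior. A target that the log already serves gets $\lambda_i=0$ and is evaluated entirely offline. A firm committed to IPW can use the demands $g_j^2\mu$, and Proposition 1 then puts it within a factor of two of the best IPW allocation.

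## 5 Logging Policy Design with Unknown $\mu$

We now allow arbitrary estimators, including biased ones. Fix $\delta\in(0,1/4]$ and let $L=\log(4/\delta)$.

**Definition 2.** A procedure is *$\delta$-correct* if $\Pr_\nu(|\hat V_j-V_j(\nu)|>\varepsilon_j)\le\delta$ for all $j$ and all $\nu\in[0,1]^{\mathcal Z}$. Let $\operatorname{OPT}_\delta(\mu)$ be the infimum of the expected cost under $\mu$ over clairvoyant $\delta$-correct procedures.

The benchmark procedure may be chosen separately for each $\mu$. It represents a designer who holds a perfect reward model, but whose conclusions must remain valid if that model is wrong.

### 5.1 Choice of Action Set

Without an overlap requirement, the designer must decide how much of each target to leave uncovered. For $\eta\in(0,1/10]$, define the *coverage cost*
$$\operatorname{COV}_\eta=\min\Big\{\operatorname{cost}(b):\ b\ge0,\ \sum(|g_j|-b)_+\le\eta\ \text{ for all }j\Big\}.$$
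It does not depend on the rewards, and is at most $\sum c\max_j|g_j|$.

Coverage can also be bought online. Start from $b_0=0$. When target $j$ arrives, compute the deficit $D=(|g_j|-b_{j-1})_+$ and set
$$b_j=b_{j-1}+D\,(1-e^{-t/c}),\tag{4}$$
where $t\ge0$ is the smallest number with $\sum De^{-t/c}\le2\eta$.

**Proposition 2.**

1. *Rule (4) gives $\sum(|g_j|-b_j)_+\le2\eta$ for all $j$, and $\operatorname{cost}(b_m)\le2\operatorname{COV}_\eta$.*
2. *Every procedure that is $\delta$-correct at tolerances $\eta\varepsilon_j/6$ has expected cost at least $L\operatorname{COV}_\eta/(4\eta)$, under every reward function.*

*Proof.* See Online Appendix A.3.

### 5.2 The Design

Let $\mathcal F\subset[0,1]^{\mathcal Z}$ be any finite class of reward models. Put
$$\Lambda_j=\log\frac{4|\mathcal F|j^2}{\delta\min_{i\le j}\varepsilon_i},\qquad B_j=\frac{3\sqrt{L\Lambda_j}}{\eta},\qquad\tau=\frac1{\sqrt{2L}},\qquad s=(1-6\eta)\tau .$$
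The design keeps three separate logs, called *pilot*, *main* and *reserve*. It handles target $j$ in four steps.

1. **Cover.** Compute $b_j$ by (4), and clip the target to $u_j=\operatorname{sign}(g_j)\min(|g_j|,b_j)$.
2. **Learn.** Raise the pilot allocation to $B_jb_j$. Let $f_j\in\mathcal F$ maximize the likelihood of the pilot log.
3. **Top up.** Lift the main allocation to $B_jb_j$, then take a square-root step with demand $u_j^2\sigma_{f_j}^2/s^2$. Call the result $n_j$.
4. **Check.** On the main log, let $Y_i=u_j(Z_i)(R_i-f_j(Z_i))/n_j(Z_i)$. If $\sum_iY_i^2\le(1-4\eta)^2\tau^2$, report
$$\hat V_j=\varepsilon_j\Big(\sum g_jf_j+\sum_iY_i\Big).$$
Otherwise, apply Step 3 to the reserve log with the constant model $1/2$ in place of $f_j$. Report the corresponding estimate from that log, without a check.

**Theorem 2.** *Let*
$$\xi=C\big(\eta+L^{-1/2}\big),\qquad E=\frac{C}{\eta}\sqrt{L\Lambda_m}\,\operatorname{COV}_\eta .$$
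*The following hold for every sequence of targets.*

1. *The design is online and $\delta$-correct, whether or not $\mu\in\mathcal F$.*
2. *If $\mu\in\mathcal F$, its expected cost is at most $(2+\xi)\operatorname{OPT}_\delta(\mu)+E$.*
3. *For every $\mu$, its expected cost is at most $(4+\xi)\operatorname{OPT}_\delta(1/2)+E$, where $1/2$ denotes the constant reward function.*

*The constant $2$ is optimal. In the setting of Theorem 1(3), every online $\delta$-correct procedure has expected cost at least $(\rho_K-o(1))\operatorname{OPT}_\delta(\mu)$ on some sequence, as $\varepsilon\to0$ and then $\delta\to0$.*

*Proof.* See Online Appendix A.4.

To compare the two terms, fix the targets, $\eta$, $\delta$ and $\mu\in(0,1)^{\mathcal Z}$, and let a common tolerance $\varepsilon$ shrink. Then $\operatorname{OPT}_\delta(\mu)$ is of order $\varepsilon^{-2}$, while $E=O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$. The theorem itself needs no lower bound on propensities or reward probabilities, and it applies when most pairs are never observed.

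At high confidence, the additive term can be absorbed.

**Corollary 1.** *Let $\eta=1/10$, $\delta\le\min_j\varepsilon_j/(m|\mathcal F|)$ and $\mu\in\mathcal F$. The expected cost of the design is at most a universal constant times that of any clairvoyant procedure that is $\delta$-correct at tolerances $\varepsilon_j/60$.*

The factor of two is due only to the unknown targets.

**Corollary 2.** *If the targets are given in advance, there is a $\delta$-correct design with expected cost at most $(1+\xi)\operatorname{OPT}_\delta(\mu)+E$ for all $\mu\in\mathcal F$. This remains true when cost is the total number of arrivals, with $T(b)$ replacing $\operatorname{cost}(b)$ in $\operatorname{COV}_\eta$.*

*Proof.* See Online Appendix A.5 for both corollaries.

### 5.3 The Cost of Learning the Rewards

No constant factor can replace the additive term in general.

**Proposition 3.** *For every $\rho\ge1$ there is $\kappa>0$ with the following property. Let $\delta\le1/16$ and*
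$$\kappa^{-1}\log\frac4{\delta\varepsilon}\le K\le\frac{\kappa L}{\varepsilon^2}.$$
*Take one context, $K$ actions, unit costs, and the uniform policy as the only target, with tolerance $\varepsilon$. There is a class $\mathcal F$ of size $2^K$ such that every $\delta$-correct procedure has expected cost at least*
$$\rho\operatorname{OPT}_\delta(\mu)+\kappa\sqrt{LK}/\varepsilon$$
*under some $\mu\in\mathcal F$.*

*Proof.* See Online Appendix A.6.

Here $\Lambda_1=O(K)$ and $\operatorname{COV}_\eta\le1/\varepsilon$. The lower bound therefore matches $E$ up to a factor depending only on $\rho$ and $\eta$.

## 6 Discussion

### 6.1 Free Data

A firm may have historical or production logs with allocations $e_1\le e_2\le\cdots$, where $e_j$ is available at no cost when target $j$ arrives. It can apply each square-root step to the sum of its free and purchased allocations. With some slack in the benchmark's variance, the guarantee applies to purchases alone.

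**Proposition 4.** *Let $\alpha\in(0,1)$. If $q^*\ge0$ satisfies $\sum\phi_j/(e_j+q^*)\le1-\alpha$ for every demand $\phi_j$, the rule's purchases cost at most $\operatorname{cost}(q^*)/\alpha$.*

*Proof.* See Online Appendix A.7.

### 6.2 Other Precision Requirements

A constant factor is available for more than variance constraints. Let each requirement be a nonempty, relatively closed set $\mathcal R_j\subset(0,\infty)^{\mathcal Z}$ that is preserved by increasing any coordinate. Start from an arbitrarily small $n_0>0$, and let
$$n_j\in\arg\min_{n\in\mathcal R_j}\sum c\,(n-n_{j-1}\log n).$$

**Proposition 5.** *Suppose that, for some $r>0$, each set $\{n^{-r}:n\in\mathcal R_j\}$ is convex. Then $n_j\ge n_{j-1}$, and*
$$\operatorname{cost}(n_m)\le(1+r)^{1/r}\operatorname{cost}(n^*)$$
*for every $n^*\ge n_0$ that meets all the requirements.*

*Proof.* See Online Appendix A.8.

The factor is always below $e$. For example, a team searching a policy class $\Pi_j$ may want to control its largest error. The Gaussian form of this requirement is
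$$\mathbb E\sup_{\pi\in\Pi_j}\Big|\sum w_\pi\sigma_\mu G/\sqrt n\Big|\le\varepsilon_j,$$
with $G$ a standard normal vector. It is convex in $n^{-1/2}$, so the factor is $9/4$.

### 6.3 The Cost Model

For online targets, it matters that unused arrivals are free. Take $m$ equally likely contexts, actions $0,\dots,m$, and $\mu\equiv1/2$. Target $j$ is the effect of switching from action $0$ to action $a_j$ in context $j$, where the $a_j$ are independent and uniform on $\{1,\dots,m\}$. Put $k=1/(4m^2\varepsilon^2)$. A clairvoyant designer meets (3) with $4mk$ arrivals.

Suppose an accurate online procedure uses $\bar N$ arrivals on average. Before $a_j$ is revealed, the pair $(j,a_j)$ has average count at most $\bar N/m^2$. By Appendix A.2, it needs expected count at least $k$ when $\hat V_j$ is reported. Target $j$ thus takes at least $m(k-\bar N/m^2)$ arrivals on average. Summing gives $\bar N\ge m^2k/2$, a ratio of $m/8$. Advance knowledge lets a firm run evaluations in parallel, so it can save much calendar time even though it saves at most half of the diverted impressions.

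## 7 Related Work

The closest work is Douglas et al. (2026), which supplies our question and the form of our allocation, and Tucker and Joachims (2022), who introduce the augmentation of an existing log. The latter optimize a single augmentation. Section 3.1 shows that repeating such an optimization can lose a factor of order $\sqrt m$. Wan et al. (2022) and Zhu and Kveton (2022) study logging under safety constraints. Gupta and Maji (2026) jointly optimize a logging policy and a control variate for one comparison.

Several papers design for a known list of targets. Program (3) is the multivariate allocation problem of survey sampling (Bethel, 1989). Schnabel et al. (2016) give sampling designs for several rankers, and Dann et al. (2023) treat multiple policies in reinforcement learning. Biswas and Zhu (2026) buy data adaptively from fixed loggers and prove convergence to the optimal allocation under pooled overlap. Carterette and Allan (2005) extend retrieval test collections as systems change. To our knowledge, no earlier work bounds the cost of sequentially arriving targets by a constant multiple of the clairvoyant cost.

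Adaptive Neyman allocation learns unknown variances for a fixed estimand (Carpentier and Munos, 2012; Dai et al., 2023; Zhao, 2023). Zhao uses competitive analysis for this purpose. Carpentier and Munos prove a lower bound for stratified sampling that is a precursor of Proposition 3. Ma et al. (2022) show that switching away from large importance weights is minimax rate-optimal for a given bandit logging policy. Our estimator combines clipping with the doubly robust form (Dudík et al., 2014) and pooled propensities (Agarwal et al., 2017). Our sample-size lower bounds adapt arguments of Wolfowitz (1947) and Hoeffding (1960).

Our allocation problem is also a form of online covering. For general linear constraints, the best factor grows logarithmically with the number of variables (Buchbinder and Naor, 2009). Variance constraints avoid this growth. The square-root accumulation and its telescoping analysis resemble AdaGrad (Duchi et al., 2011), and $(1+r)^{1/r}$ is the constant in Hardy's inequality with a negative exponent (Knopp, 1928).

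## 8 Conclusion and Future Work

A firm that can extend its log loses at most a factor of two by not knowing its future candidates, and no rule can guarantee less. Learning the rewards adds a lower-order cost. At high confidence, the comparison holds against every valid estimator and adaptive design, with or without overlap.

**Limitations.** Each top-up is a live deployment, and every target may need one. Targets may be trained on other data, but not on the evaluation logs or the estimates drawn from them. We assume stationary rewards and a known context distribution. The sharp cost bound requires $\mu\in\mathcal F$, although validity does not. We have not shown that the dependence of $E$ on $\eta$, $\log m$ or $\log(1/\varepsilon)$ is optimal.

**Future work.** Natural next questions concern candidates chosen in response to earlier evaluations, rewards that drift, and limits on the number of deployments.

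## References

Agarwal, A., Basu, S., Schnabel, T., & Joachims, T. (2017). Effective evaluation using logged bandit feedback from multiple loggers. *KDD*.

Bethel, J. (1989). Sample allocation in multivariate surveys. *Survey Methodology, 15*.

Biswas, A., & Zhu, R. (2026). Adaptive budgeted sampling for off-policy evaluation from multiple loggers. arXiv:2611.10095.

Buchbinder, N., & Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research, 34*.

Carpentier, A., & Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. *ALT*.

Carterette, B., & Allan, J. (2005). Incremental test collections. *CIKM*.

Dai, J., Gradu, P., & Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.

Dann, C., Ghavamzadeh, M., & Marinov, T. (2023). Multiple-policy high-confidence policy evaluation. *AISTATS*.

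Douglas, C., Persson, J., & Provost, F. (2026). Logging policy design for off-policy evaluation. arXiv:2605.15108.

Duchi, J., Hazan, E., & Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR, 12*.

Dudík, M., Erhan, D., Langford, J., & Li, L. (2014). Doubly robust policy evaluation and optimization. *Statistical Science, 29*.

Gupta, S., & Maji, S. (2026). Variance-optimal counterfactual policy design for sample-efficient online A/B testing. arXiv:2611.24757.

Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. *Annals of Mathematical Statistics, 31*.

Knopp, K. (1928). Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society, 3*.

Ma, C., Zhu, B., Jiao, J., & Wainwright, M. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory, 68*.

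Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probability Theory and Related Fields, 126*.

Schnabel, T., Swaminathan, A., Frazier, P., & Joachims, T. (2016). Unbiased comparative evaluation of ranking functions. arXiv:1604.07209.

Tucker, A., & Joachims, T. (2022). Variance-optimal augmentation logging for counterfactual evaluation in contextual bandits. arXiv:2202.01721.

Wan, R., Kveton, B., & Song, R. (2022). Safe exploration for efficient policy evaluation and comparison. *ICML*.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics, 18*.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

Zhu, R., & Kveton, B. (2022). Safe optimal design with applications in off-policy learning. *AISTATS*.

# Online Appendix

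## A Proofs

We use three standard facts.

**Likelihood ratios.** Suppose a procedure has finite expected counts $n^*$ under $\mu$. For $\psi\in\mathbb R^{\mathcal Z}$, let $y_i=\psi(Z_i)(R_i-\mu(Z_i))$. These are bounded martingale differences, so
$$\mathbb E_\mu\Big(\sum_iy_i\Big)^2=\mathbb E_\mu\sum_iy_i^2=\sum n^*\psi^2\sigma_\mu^2.\tag{5}$$
If $|\psi|\le1$, then $\mu+\psi\sigma_\mu^2$ is a reward function, and its likelihood ratio against $\mu$ is $\prod_i(1+y_i)$.

**Two alternatives.** Suppose a procedure is $\delta$-correct for a target whose values under $\nu_+$ and $\nu_-$ differ by more than twice the tolerance. Let $W_\pm$ be their likelihood ratios against $\mu$. Comparing the estimate with the midpoint of the two values gives a test with both errors at most $\delta$. Hence $\mathbb E_\mu\min(W_+,W_-)\le2\delta$. By Jensen's inequality,
$$\mathbb E_\mu\big[-\log\min(W_+,W_-)\big]\ge\ell:=\log\frac1{2\delta}.\tag{6}$$
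Note that $\ell=L-\log8\ge L/4$.

**Bernstein's inequality for Poisson processes** (Reynaud-Bouret, 2003). Let $S$ be the sum of a function $y$ over a Poisson process with finite intensity $Q$. Suppose $|y|\le\theta$ and let $v=\int y^2\,dQ$. For either sign and any $t>0$,
$$\Pr\Big(\pm(S-\mathbb ES)>\sqrt{2vt}+\theta t/3\Big)\le e^{-t}.\tag{7}$$

### A.1 Proof of Proposition 1

Where $n^*=0$, all demands and lifts vanish and $n$ stays zero. We discard these pairs. Define
$$\Phi(n)=\sum c\Big(\frac{n^2}{n^*}-2n\Big).$$
A step with $\lambda=0$ changes nothing. A step with $\lambda>0$ ends with $\sum\phi/n'=1$, so
$$\sum c\,\frac{n'^2-n^2}{n^*}=\lambda\sum\frac\phi{n^*}\le\lambda\sum\frac\phi{n'}=\sum c\,\frac{n'^2-n^2}{n'}\le2\sum c\,(n'-n).$$
Thus a step does not increase $\Phi$. Neither does a lift, since $t^2/n^*-2t$ is decreasing for $t\le n^*$. Hence $\Phi(n)\le0$ throughout. By Cauchy–Schwarz,
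$$\operatorname{cost}(n)^2\le\operatorname{cost}(n^*)\sum\frac{cn^2}{n^*}\le2\operatorname{cost}(n^*)\operatorname{cost}(n),$$
which proves part 1.

For part 2, let $\lambda>0$. Since $n'\ge\sqrt{\lambda\phi/c}$, we have $1=\sum\phi/n'\le\lambda^{-1/2}\sum\sqrt{c\phi}$. Combine this with $n'-n\le\sqrt{\lambda\phi/c}$. ∎

### A.2 Proof of Theorem 1

**Part 1.** Let $n^*$ be the expected counts under $\mu$. Fix $j$ and $\psi$, and put $W_t=\prod_i(1+ty_i)$. For small $t$, unbiasedness under $\mu+t\psi\sigma_\mu^2$ gives
$$\mathbb E_\mu\big[(\hat V_j-V_j(\mu))W_t\big]=t\sum w_j\psi\sigma_\mu^2 .$$
We have $|W_t-1|/|t|\le N\|\psi\|_\infty e^{|t|N\|\psi\|_\infty}$, which is square integrable for small $t$. We may therefore differentiate at $t=0$. Cauchy–Schwarz and (5) then give
$$\Big(\sum g_j\psi\sigma_\mu^2\Big)^2\le\sum n^*\psi^2\sigma_\mu^2 .$$
Take $\psi=g_j/(n^*+\alpha)$ with $\alpha>0$. Then $v_\alpha=\sum g_j^2\sigma_\mu^2/(n^*+\alpha)$ satisfies $v_\alpha^2\le v_\alpha$. Letting $\alpha\downarrow0$ shows that $n^*$ is feasible in (3).

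**Part 2.** Accuracy follows from (2). The cost bound is Proposition 1, with $n^*$ optimal in (3).

**Part 3.** Draw a uniformly random ranking $a_1,\dots,a_K$ and let $S_k=\{a_1,\dots,a_k\}$. Present the uniform policies on $S_K,S_{K-1},\dots,S_1$, in that order. The allocation $n(a_r)=1/(4\varepsilon^2(2r-1))$ is feasible, because $\sum_{r\le k}(2r-1)=k^2$. Hence
$$\operatorname{OPT}(\mu)\le\frac1{4\varepsilon^2}\sum_{r\le K}\frac1{2r-1}.$$

Let $n^{(k)}$ be the online procedure's expected counts when it answers for $S_k$. They depend on the ranking only through $S_K,\dots,S_k$. Part 1, applied to the procedure stopped at that time, gives
$$\sum_{a\in S_k}\frac1{n^{(k)}(a)}\le4k^2\varepsilon^2 .$$
By the inequality between arithmetic and harmonic means, the average of $n^{(k)}$ over $S_k$ is at least $1/(4k\varepsilon^2)$.

Given $S_K,\dots,S_k$, the action $a_k$ is uniform on $S_k$. Its expected final count is therefore at least $1/(4k\varepsilon^2)$. Sum over $k$, and choose a ranking whose cost is at least the average. ∎

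### A.3 Proof of Proposition 2

**Part 1.** The deficit at time $t$ in (4) is $De^{-t/c}$, which gives the first claim. As $t$ increases, spending on each pair grows at a rate equal to its current deficit.

Let $b^*$ attain $\operatorname{COV}_\eta$. While the update runs, the total deficit is at least $2\eta$. Pairs whose current allocation is at least $b^*$ have total deficit at most $\eta$. So at least half of all spending goes to pairs that are still below $b^*$. Over the whole sequence, such spending is at most $\operatorname{cost}(b^*)$.

**Part 2.** Let $n^*$ be the expected counts under any $\mu$, which we may assume finite. It suffices to show that $b=\eta n^*/\ell$ is feasible for $\operatorname{COV}_\eta$.

Fix $j$, let $S=\{|g_j|>b\}$, and suppose that $G=\sum_S|g_j|>\eta$. Put $t=\eta/(2G)<1/2$. Define
$$\nu_\pm=(1-t)\mu+t\,\mathbf 1\{\pm g_j>0\}\ \text{ on }S,\qquad\nu_\pm=\mu\ \text{ elsewhere}.$$
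Then $\sum g_j(\nu_+-\nu_-)=\eta/2>2\eta/6$, so (6) applies. Each observation in $S$ multiplies either likelihood ratio by at least $1-t\ge e^{-2t}$. Thus
$$\ell\le2t\sum_Sn^*<2t\ell G/\eta=\ell,$$
a contradiction. Hence $\sum(|g_j|-b)_+\le G\le\eta$. ∎

### A.4 Proof of Theorem 2

We first show that any correct procedure must nearly satisfy the variance constraint of a clipped target. Define
$$\gamma=\frac{1+\eta}{1-\eta}\cdot\frac{\sqrt{2L}}{\sqrt{1+2\ell}-1},\qquad\text{so that}\qquad1\le\gamma\le1+C(\eta+L^{-1/2}).$$

**Lemma 1.** *Let a procedure be $\delta$-correct for a target with normalized weights $g$, and let $n^*$ be its finite expected counts under $\mu$. Suppose $ug\ge0$ and $|u|\le|g|$. If $n\ge n^*$ and $n\ge3L|u|/\eta$, then $\sum u^2\sigma_\mu^2/n\le\gamma^2\tau^2$.*

*Proof.* Call the sum $v$. We may assume $v>\tau^2$. Put $\psi=(1+\eta)u/(vn)$, so that $|\psi|\le\eta$. The reward functions $\nu_\pm=\mu\pm\psi\sigma_\mu^2$ satisfy $\sum g(\nu_+-\nu_-)\ge2(1+\eta)$, so (6) applies.

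For $|y|\le\eta$ we have $\log(1+y)\ge y-y^2/(2(1-\eta))$. Therefore
$$-\log\min(W_+,W_-)\le\Big|\sum_iy_i\Big|+\frac{\sum_iy_i^2}{2(1-\eta)}.$$
Let $I=\sum n^*\psi^2\sigma_\mu^2$. By (5) and (6), $\ell\le\sqrt I+I/(2(1-\eta))$, which implies $\sqrt I\ge(1-\eta)(\sqrt{1+2\ell}-1)$. On the other hand, $n\ge n^*$ gives $I\le(1+\eta)^2/v$. ∎

Realize the three logs from independent unit-rate Poisson processes on $\mathcal Z\times[0,\infty)$, marked with rewards. A log with allocation $n$ consists of the points $(z,t)$ with $t\le n(z)$. The pilot allocations are deterministic. The main allocations depend only on the pilot process, and the reserve allocations depend only on the other two processes. Each log is therefore Poisson conditionally on the processes that determine its allocation.

Write $\theta_j=1/B_j$. Then
$$|Y_i|\le\theta_j,\qquad\theta_jL\le\eta/3,\qquad2\theta_j\sqrt{\Lambda_j}\le\eta\tau.\tag{8}$$

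**Step 1: correctness.** Condition on the pilot process. Let $U=\sum_iY_i^2$. Its mean, which is also the variance of $\sum_iY_i$, is
$$v_j=\sum u_j^2\big(\sigma_\mu^2+(f_j-\mu)^2\big)/n_j .$$
The bias of the main estimate, divided by $\varepsilon_j$, is $\sum(u_j-g_j)(\mu-f_j)$. By Proposition 2, this is at most $2\eta$ in absolute value. If $\sqrt{v_j}\le(1-3\eta)\tau$, then (7) with $t=L$ shows that the main estimate errs by more than $\varepsilon_j$ with probability at most $2e^{-L}=\delta/2$.

Next apply (7) to $U$, whose terms are at most $\theta_j^2$ and whose variance is at most $\theta_j^2v_j$. With $d=\theta_j\sqrt{\Lambda_j}$, each one-sided deviation exceeds $d\sqrt{2v_j}+d^2/3$ with probability at most $e^{-\Lambda_j}$. We have
$$v_j+d\sqrt{2v_j}+d^2/3\le(\sqrt{v_j}+2d)^2,$$
and, when $\sqrt{v_j}\ge2d$,
$$v_j-d\sqrt{2v_j}-d^2/3\ge(\sqrt{v_j}-2d)^2.$$
By (8), for either sign,
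$$\Pr\big(\pm(\sqrt U-\sqrt{v_j})>\eta\tau\big)\le e^{-\Lambda_j}.\tag{9}$$
So if $\sqrt{v_j}>(1-3\eta)\tau$, the check passes with probability at most $\delta/4$. In both cases, a wrong main estimate is reported with probability at most $\delta/2$.

For the reserve estimate, $(R-1/2)^2=1/4$ identically. Its normalized variance is thus at most $s^2$ under every $\mu$. Conditionally on the other two processes, it is wrong with probability at most $\delta/2$, by the same argument. This proves part 1.

**Step 2: the reward model.** Assume $\mu\in\mathcal F$. Let
$$h_f^2=(\sqrt f-\sqrt\mu)^2+(\sqrt{1-f}-\sqrt{1-\mu})^2,\qquad H_j=\sum B_jb_jh_{f_j}^2 .$$
For fixed $f$, the square root of its pilot likelihood ratio against $\mu$ has expectation $\exp(-\frac12\sum B_jb_jh_f^2)$. The ratio for $f_j$ is at least one. Markov's inequality and a union bound give
$$\Pr(H_j>2t)\le|\mathcal F|e^{-t}.\tag{10}$$
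Let $M=\max_jH_j/(2\Lambda_j)$. Summing (10) over $j$ gives $\Pr(M>t)\le e^{1-t}$ for $t\ge1$. Hence $\mathbb EM\le2$.

Write $f=\sin^2\alpha$ and $\mu=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then
$$(\sigma_f-\sigma_\mu)^2+(f-\mu)^2=\sin^2(\alpha-\beta)\le2-2\cos(\alpha-\beta)=h_f^2 .$$
Since $|u_j|\le b_j$, every allocation $n\ge B_jb_j$ satisfies
$$\sum\frac{u_j^2\big((\sigma_{f_j}-\sigma_\mu)^2+(f_j-\mu)^2\big)}{n}\le\theta_j^2H_j\le\eta^2\tau^2\,\frac{H_j}{2\Lambda_j}.\tag{11}$$

**Step 3: cost of the main log.** Let $n^*$ be the expected counts under $\mu$ of any clairvoyant $\delta$-correct procedure with finite expected cost. Put $n^\circ=n^*+B_mb_m$. Lemma 1 applies to $u_j$ and $n^\circ$ for every $j$. With (11) and Minkowski's inequality, it gives
$$\Big(\sum u_j^2\sigma_{f_j}^2/n^\circ\Big)^{1/2}\le(\gamma+\eta\sqrt M)\,\tau .$$
Let $\Gamma=(\gamma+\eta\sqrt M)^2/(1-6\eta)^2\ge1$. The allocation $\Gamma n^\circ$ meets every demand and dominates every lift applied to the main log. Proposition 1 holds for each realization of the pilot process, so
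$$\operatorname{cost}(n_m)\le2\Gamma\big(\operatorname{cost}(n^*)+B_m\operatorname{cost}(b_m)\big).\tag{12}$$
Since $\mathbb EM\le2$, we have $\mathbb E\Gamma\le1+C(\eta+L^{-1/2})$.

**Step 4: cost of the other logs.** The pilot has expected cost $B_m\operatorname{cost}(b_m)$. All lifts of the reserve log together cost no more than that.

If $H_j\le2\Lambda_j$, then (11) and Minkowski's inequality give $\sqrt{v_j}\le s+\eta\tau=(1-5\eta)\tau$. By (9) and (10), the check for target $j$ fails with probability at most
$$2|\mathcal F|e^{-\Lambda_j}\le\frac{\delta\varepsilon_j}{2j^2}.$$
By Proposition 1(2) and Cauchy–Schwarz, the resulting square-root step costs at most
$$\frac{(\sum\sqrt c\,|u_j|)^2}{4s^2}\le\frac{\|g_j\|_1\operatorname{cost}(b_m)}{4s^2}\le\frac{7L\operatorname{cost}(b_m)}{\varepsilon_j}.$$
The expected total of these steps is at most $2L\operatorname{cost}(b_m)\le B_m\operatorname{cost}(b_m)$.

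Add these costs to the expectation of (12), use $\operatorname{cost}(b_m)\le2\operatorname{COV}_\eta$, and take the infimum over clairvoyant procedures. This proves part 2.

**Step 5: arbitrary rewards.** Every demand on the main or reserve log is at most $u_j^2/(4s^2)$. Now let $n^*$ be the expected counts of a $\delta$-correct procedure under the constant reward function $1/2$. By Lemma 1, the allocation
$$\frac{\gamma^2}{(1-6\eta)^2}\,(n^*+B_mb_m)$$
meets all these demands and dominates all lifts. Apply Proposition 1 to each of the two logs and add the pilot cost. This proves part 3.

**Step 6: optimality of the constant.** Use the random sequence from A.2. A clairvoyant procedure can take $\lceil L/(2\varepsilon^2(2r-1))\rceil$ observations of $a_r$ and average the empirical means over each $S_k$. By Hoeffding's inequality, each error exceeds $\varepsilon$ with probability at most $2e^{-L}$. Thus
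$$\operatorname{OPT}_\delta(\mu)\le K+\frac L{2\varepsilon^2}\sum_{r\le K}\frac1{2r-1}.$$
For an online procedure, apply Lemma 1 at the time it answers for $S_k$, with $u=g$ and $n=n^{(k)}+3L|g|/\eta$. The average of $n^{(k)}$ over $S_k$ is then at least
$$\frac1k\Big(\frac L{2\gamma^2\varepsilon^2}-\frac{3L}{\eta\varepsilon}\Big).$$
Sum over $k$ as in A.2, taking $\eta=\sqrt\varepsilon$ in the lemma. As $\varepsilon\to0$ and then $\delta\to0$, we have $\gamma\to1$, and the lower bound on the ratio tends to $\rho_K$. ∎

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, the hypothesis gives $\Lambda_m\le3L$, so $E\le CL\operatorname{COV}_{1/10}$. Proposition 2(2) bounds this by a constant times the benchmark's cost. That cost is also at least $\operatorname{OPT}_\delta(\mu)$.

For Corollary 2, let $\operatorname{cost}$ denote either $\sum cn$ or $T(n)$. Both are monotone, subadditive and positively homogeneous. In both cases, a procedure with expected counts $n^*$ has expected cost at least $\operatorname{cost}(n^*)$. For $T$, this follows from Wald's identity applied to the arrivals of each context.

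Modify the design as follows.

- Let $b$ attain $\operatorname{COV}_\eta$. Use $b$, $\Lambda_m$ and $B_m$ for every target, so that there is one pilot and one fitted model.
- Let the main allocation be the cheapest $n\ge B_mb$ that meets all $m$ demands.
- If target $j$ fails its check, give it a fresh reserve log with allocation $B_mb+|u_j|\,\|u_j\|_1/(4s^2)$.

The reserve allocation meets the demand $u_j^2/(4s^2)$, so Steps 1 and 2 of A.4 are unchanged. In Step 3, the allocation $\Gamma n^\circ$ is feasible, so (12) holds without the factor $2$. Each check fails with probability at most $\delta\varepsilon_j/(2m^2)$, and then costs at most $(B_m+7L/\varepsilon_j)\operatorname{cost}(b)$. The expected total of these costs is at most $B_m\operatorname{cost}(b)$. ∎

### A.6 Proof of Proposition 3

Let $\alpha\in(0,1/4]$ be chosen below. Set $\Delta=9\sqrt{\alpha L/K}$ and $\beta=5\varepsilon/\Delta$. If $\kappa$ is small enough in terms of $\alpha$, then $\Delta\le\alpha$, $\beta\le1/2$ and $K\alpha\ge1$.

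Let $\mathcal F=\{\beta\mathbf 1_S:S\subseteq\mathcal A\}$. For $i=0,1$, let $P_i$ be the law of the procedure's transcript when each action belongs to $S$ independently with probability $\alpha_i=\alpha+i\Delta$.

**The procedure must distinguish $P_0$ from $P_1$.** By Bernstein's inequality, $|S|/K$ deviates from $\alpha_i$ by more than $\Delta/4$ in a given direction with probability at most $\exp(-K\Delta^2/(67\alpha))\le\delta$. Since $\beta\Delta/4>\varepsilon$, comparing $\hat V$ with $\beta(\alpha+\Delta/2)$ gives a test with both errors at most $2\delta$.

The Bretagnolle–Huber inequality says that the two errors sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_1)}$. Hence
$$\mathrm{KL}(P_0\|P_1)\ge\log\frac1{8\delta}\ge\frac L6 .$$

**Each observation carries little information.** The memberships of different actions remain independent given the transcript. After an action has had a success, its predictive success probability is $\beta$ under both laws. After $k$ failures and no success, it is $\beta q_i$, where
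$$\frac{q_i}{1-q_i}=(1-\beta)^k\frac{\alpha_i}{1-\alpha_i}.$$
We have $q_0\le\alpha$ and $q_0\le q_1\le(1+2\Delta/\alpha)q_0$. Bounding KL divergence by $\chi^2$ divergence, one observation contributes at most
$$\frac{\beta^2(q_1-q_0)^2}{\beta q_1(1-\beta q_1)}\le\frac{8\beta\Delta^2}{\alpha}=360\,\varepsilon\sqrt{\frac L{\alpha K}} .$$
The chain rule now gives
$$\mathbb E_0N\ge\frac{\sqrt{\alpha LK}}{2160\,\varepsilon}.\tag{13}$$

**The benchmark is much cheaper.** Run the design of Section 5.2 with the class $\{\mu\}$ and $\eta=1/10$. Here $\operatorname{cost}(b_1)\le1/\varepsilon$ and $B_1\le30\sqrt{\kappa LK}$. Proposition 1(2) and Step 4 of A.4 give
$$\operatorname{OPT}_\delta(\beta\mathbf 1_S)\le\frac{CL\beta\,(|S|/K)^2}{\varepsilon^2}+\frac{4B_1}\varepsilon .$$
Since $\mathbb E_0(|S|/K)^2\le2\alpha^2$,
$$\mathbb E_0\operatorname{OPT}_\delta(\beta\mathbf 1_S)\le C\big(\alpha^{3/2}+\sqrt\kappa\big)\frac{\sqrt{LK}}\varepsilon.\tag{14}$$
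Choose $\alpha$ small in terms of $\rho$, and then $\kappa$ small. The bound (13) then exceeds $\rho$ times the bound (14) by at least $\kappa\sqrt{LK}/\varepsilon$. Some $S$ attains this average gap. ∎

### A.7 Proof of Proposition 4

Perform each step continuously in $\lambda$. Spending on each pair grows at rate $\phi_j/(2n)$, where $n$ is the current total allocation, and $\sum\phi_j/n\ge1$ until the step ends. Pairs whose purchases have reached $q^*$ contribute at most $1-\alpha$ to this sum. So at least a fraction $\alpha$ of all spending goes to pairs whose purchases are below $q^*$. Such spending totals at most $\operatorname{cost}(q^*)$. ∎

### A.8 Proof of Proposition 5

The objective tends to infinity as any coordinate tends to $0$ or $\infty$, so a minimizer exists. Each term is decreasing for $n<n_{j-1}$. Since coordinates may be increased freely, $n_j\ge n_{j-1}$.

The path $\big((1-t)n_j^{-r}+t(n^*)^{-r}\big)^{-1/r}$, for $t\in[0,1]$, lies in $\mathcal R_j$. The objective has nonnegative derivative along it at $t=0$, which gives
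$$\sum c\,(n_j-n_{j-1})\big(1-(n_j/n^*)^r\big)\ge0 .$$
Since $1-(t/n^*)^r$ is decreasing in $t$,
$$\sum c\int_{n_{j-1}}^{n_j}\big(1-(t/n^*)^r\big)\,dt\ge0 .$$
The integral from $0$ to $n_0$ is also nonnegative, because $n_0\le n^*$. Summing gives $\sum c\,n_m^{1+r}(n^*)^{-r}\le(1+r)\operatorname{cost}(n_m)$. By Hölder's inequality,
$$\operatorname{cost}(n_m)^{1+r}\le\operatorname{cost}(n^*)^r\sum c\,n_m^{1+r}(n^*)^{-r}\le(1+r)\operatorname{cost}(n^*)^r\operatorname{cost}(n_m).$$
Dividing by $\operatorname{cost}(n_m)$ and taking $r$th roots completes the proof. ∎
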